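\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RD}{\mathbb{R}^d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RN}{\mathcal{R}_N^\star}
\newcommand{\VN}{\mathcal{V}_N^\star}

\title{Generating Jump-Diffusion Paths Beyond the Training Horizon:\\ Sharp Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned time-homogeneous transition kernel can be iterated for any number of steps, but the path-level guarantee of \citet{zlg} stops at the horizon $T$ of the $N$ training paths. We determine how far such a guarantee can be extended for uniformly elliptic jump-diffusions with Lipschitz coefficients and finite second moments. Up to time $T$, the minimax KL risk for the discrete path law is polynomially small. One step later it is of exact order $\log\log N/\log N$, and the lower bound holds for smooth, uniformly mean-reverting drifts. For a unit diffusion matrix and a fixed starting point we obtain two finer results. Bounded jumps, however small, give the rate $\exp(-\Theta(\sqrt{\log N}\log\log N))$, with a constant that we identify in the limit of a fine grid. Without jumps the rate stays polynomial, and we compute its exponent under high-frequency sampling. The upper bounds rest on a comparison between the laws of a jump-diffusion at two different times.
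\end{abstract}

\section{Introduction}

\textbf{Motivation.} \citet{zlg} generate paths of a jump-diffusion by learning one transition kernel and applying it recursively. Because the kernel is shared across time, their generator can keep running after the training paths end. They use it to forecast on the later part of chronologically split series, and they propose multi-step forecasting as a next step. Their error bound, however, covers only the training window. Since the dynamics do not change with time, one might expect a slightly longer window to cost a constant factor. We show that a single extra step rules out every polynomial rate, for every estimator, and we find the rates that remain possible.

\textbf{Model.} As in \citet{zlg}, the process $X$ takes values in $\RD$ and solves
\begin{equation}\label{eq:sde}
\d X_t=b(X_{t-})\,\d t+\sigma(X_{t-})\,\d W_t+\int_E\gamma(X_{t-},z)\,\Pi(\d t,\d z),\qquad X_0\sim\mu_0 .
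\end{equation}
Here $W$ is a Brownian motion in $\RD$, $\Pi$ is a Poisson random measure with intensity $\d t\,\nu(\d z)$ and $\lambda:=\nu(E)<\infty$, and $X_0,W,\Pi$ are independent. A \emph{model} is a tuple $(\mu_0,b,\sigma,\gamma,\nu)$. The learner knows $\mu_0$.

\textbf{Objective.} Let $t_m=m\Delta$, $T=M\Delta$ and $T'=M'\Delta$, where $M'\ge M\ge2$. We want to estimate the law $P_{0:M'}$ of $(X_{t_0},\dots,X_{t_{M'}})$. We call $T$ the training horizon and $T'$ the generation horizon.

\textbf{Training data.} The sample $\mathcal D_N$ consists of $N$ independent copies $(X^{(n)}_{t_0},\dots,X^{(n)}_{t_M})$ of the discrete path up to time $T$.

\textbf{Related work and positioning.} The KL bounds of \citet{gao} for diffusions and of \citet[Theorem 3.9]{zlg} for jump-diffusions concern the case $T'=T$. Nonparametric results on independent paths measure the error on a compact set or under the law of the training states \citep{cgc,denis,zlh}. \citet{tan} iterate a score-based kernel past the end of training in experiments. The closest theoretical work that we know is \citet{tu}, who allow $T'>T$ in linear regression along linear dynamics. With many trajectories and diagonalizable dynamics of spectral radius at most one, the longer horizon multiplies their risk by a factor of order $T'/T$ and leaves the rate in $N$ unchanged. To our knowledge, no minimax rate with $T'>T$ was known for a nonparametric class of the form \eqref{eq:sde}.

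Our problem is an instance of covariate shift. That literature assumes a relation between the training and test distributions and derives rates from it \citep{mansour,kpotufe,zam}. We borrow from it the use of local bandwidths, and the fact that the final exponent is the minimum of a transfer exponent and a smoothness exponent \citep{zam}. In our setting both distributions are produced by the unknown dynamics, so the relation has to be proved. Our tool is the Harnack inequality of \citet{wang97,wang11}; see also \citet{atw} and \citet{ac}. It compares two starting points of a continuous diffusion. We turn it into a comparison of two times for a process with state-dependent jumps, using a time change under which the costs of the intervals between jumps telescope.

\textbf{Contribution of this paper.} For every fixed $T'>T$ we obtain the following minimax KL risks, where $L$ is the Lipschitz constant of the drift. In all three classes the risk at $T'=T$ is polynomially small.
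\begin{center}
\begin{tabular}{lll}
\toprule
Class & Minimax risk for $T'>T$ & Result\\
\midrule
Moments of order $q\ge2$ & $\asymp\log\log N/(\log N)^{q/2}$ & Theorem \ref{thm:moments}\\[3pt]
Bounded jumps, $\sigma=I_d$, $X_0=0$ & $\exp(-\Theta(\sqrt{\log N}\log\log N))$ & Theorem \ref{thm:bounded}\\[3pt]
No jumps, $\sigma=I_d$, $X_0=0$, $\Delta\le1/N$ & $N^{-\min\left\{\frac{2}{d+2},\,\frac{e^{2LT}-1}{e^{2LT'}-1}\right\}+o(1)}$ & Theorem \ref{thm:nojumps}\\
\bottomrule
\end{tabular}
\end{center}
The hard models in the first row satisfy both assumptions of \citet{zlg}. On the positive side, Theorem \ref{thm:extension} converts any guarantee for a kernel generator on $[0,T]$, including theirs, into a guarantee on $[0,T']$. The order of this conversion is optimal.

\textbf{Organization of this paper.} Generators and risks are defined in Section \ref{sec:gen}. Section \ref{sec:theory} states the comparison inequalities and the rates, Section \ref{sec:num} evaluates the exponents in an example, and Section \ref{sec:concl} discusses limitations. All proofs are in the Supplementary Material.

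\textbf{Notation.} We write $\mu_t$ for the law of $X_t$, $\bar\mu_M:=M^{-1}\sum_{m<M}\mu_{t_m}$, and $P(x,\cdot)$ for the law of $X_\Delta$ given $X_0=x$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $x^1$ is the first coordinate of $x$, and $e_1$ is the first basis vector. The density of $\mathcal N(0,r^2I_d)$ is $\varphi_r$. We set $W^*:=\sup_{t\le T'}\|W_t\|$ and
\[
w(t):=\frac{1-e^{-2Lt}}{2L},\qquad v(t):=e^{2Lt}w(t)=\frac{e^{2Lt}-1}{2L}.
\]
Constants $c,C>0$ may depend on $d,T,T',\Delta$, on the parameters of the class, and on auxiliary parameters such as $\eta$. They never depend on $N$ or on the model. Rates are stated for sufficiently large $N$.

\section{Kernel Generators Beyond the Training Horizon}\label{sec:gen}

\textbf{Recursive path generation.} Given a Markov kernel $\widehat P$, let $\widehat P_{0:M'}$ be the law of the first $M'$ steps of the chain with initial law $\mu_0$ and kernel $\widehat P$. The generator of \citet{zlg} has this form. Its accumulated one-step error is
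\[
e(\widehat P):=\sum_{m=0}^{M'-1}\int\TV\big(P(x,\cdot),\widehat P(x,\cdot)\big)\,\mu_{t_m}(\d x).
\]
A guarantee on the training window controls the terms with $m<M$. The remaining terms involve laws from which no training transition starts.

\textbf{Heavy-tailed mixing.} The KL divergence can be large if a generator is confident in a region where it has no data. To limit this cost, let $g$ be the probability density proportional to $(1+\|y\|)^{-d-1}$, and for $0<u\le1/2$ define
\[
\widehat P^{[u]}(x,\d y):=(1-u)\widehat P(x,\d y)+u\,g(y)\,\d y .
\]
Mixing with a reference density is a classical way to obtain KL bounds \citep{yb}.

\textbf{Minimax risks.} For a class $\mathcal C$ of models, set
\[
\RN(\mathcal C,T'):=\inf_{\widehat{\mathsf Q}}\sup_{\mathcal C}\EE\,\KL(P_{0:M'}\|\widehat{\mathsf Q}),\qquad
\VN(\mathcal C,T'):=\inf_{\widehat{\mathsf Q}}\sup_{\mathcal C}\EE\,\TV(P_{0:M'},\widehat{\mathsf Q}).
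\]
The infimum runs over all laws $\widehat{\mathsf Q}$ on $(\RD)^{M'+1}$ computed from $\mathcal D_N$, $\mu_0$ and independent randomness. They need not be Markov. By data processing, both risks are nondecreasing in $T'$.

\section{Theoretical Analysis}\label{sec:theory}

Section \ref{sec:ass} defines the classes. Section \ref{sec:comp} compares $\mu_{t'}$ with $\mu_t$ for $t'\ge t$. Section \ref{sec:upper} uses this comparison to bound the error of kernel generators, and Section \ref{sec:rates} adds the matching lower bounds.

\subsection{Assumptions}\label{sec:ass}

Fix $L>0$, $\Lambda\ge1$ and $q\ge2$.

\begin{assumption}\label{ass}
The functions $b$ and $\sigma$ are $L$-Lipschitz, $\|b(0)\|\le\Lambda$, and $\Lambda^{-1}I_d\preceq\sigma\sigma^\top\preceq\Lambda I_d$. Each $\gamma(\cdot,z)$ is $L_\gamma(z)$-Lipschitz, and
\[
\nu(E)\le\Lambda,\qquad\EE\|X_0\|^q\le\Lambda,\qquad\int_E\big[L_\gamma(z)^q+\|\gamma(0,z)\|^q\big]\nu(\d z)\le\Lambda .
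\]
\end{assumption}

Let $\mathcal C_q$ be the class of models satisfying Assumption \ref{ass}. For $q=2$ this is a quantitative form of \citet[Assumption 3.1]{zlg}, with uniform ellipticity added. For $a\ge0$, let $\mathcal B_a\subset\mathcal C_2$ consist of the models with $X_0=0$, $\sigma=I_d$ and $\|\gamma\|\le a$. Models in $\mathcal B_0$ have continuous paths.

\citet[Assumption 3.3]{zlg} also require $P(x,\cdot)$ to have a positive $C^2$ density whose score is $L_\Delta(x)$-Lipschitz, with $L_1:=\int L_\Delta\,\d\bar\mu_M<\infty$. We call this the \emph{score condition}. Our upper bounds do not use it, since the following regularity is enough.

\begin{lemma}\label{lem:reg}
Under Assumption \ref{ass}, $\EE\sup_{t\le T'}\|X_t\|^q\le C$, and $P(x,\cdot)$ has a density $\bar p_x$. With $\alpha:=1/(6d)$, for all $x,x'\in\RD$ and $0<r\le1$,
\begin{gather*}
\|\bar p_x-\bar p_{x'}\|_{L^1}\le C\|x-x'\|,\qquad\|\bar p_x*\varphi_r-\bar p_x\|_{L^1}\le C(1+\|x\|)r^{1/3},\\
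\int\big[\|y\|\,\bar p_x(y)+\bar p_x(y)^{1+\alpha}\big]\d y\le C(1+\|x\|).
\end{gather*}
\end{lemma}

\subsection{Comparison of Marginals at Two Times}\label{sec:comp}

The next result says that a set which is very unlikely at time $t$ remains unlikely at a later time, except along paths on which the drift is large. We measure the size of the drift by
\[
Z:=L^{-1}\sup_{s\le T'}e^{-Ls}\|b(X_s)\| .
\]

\begin{proposition}\label{prop:comp}
Suppose Assumption \ref{ass} holds. There is a constant $H$, with $H=1$ if $\sigma=I_d$, for which the following holds. For every $\eta>0$ there are constants $p>1$ and $C$ such that, for all $T/2\le t\le t'\le T'$, $R>0$ and Borel sets $A$,
\[
\mu_{t'}(A)\le\PP(Z>R)+C\left[\mu_t(A)\exp\left((1+\eta)H\,\frac{R^2(e^{L(t'-t)}-1)^2}{2w(t)}\right)\right]^{1/p}.
\]
\end{proposition}

In $\mathcal B_0$ no exceptional event is needed, and the power is explicit.

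\begin{proposition}\label{prop:power}
Let $0<t_*<T'$ and $p>v(T')/v(t_*)$. For every model in $\mathcal B_0$, all $t_*\le t\le t'\le T'$ and all Borel sets $A$,
\[
\mu_{t'}(A)\le C\mu_t(A)^{1/p}.
\]
\end{proposition}

The constants in these two propositions do not depend on $\Delta$.

\subsection{Error Bounds for Kernel Generators}\label{sec:upper}

We first reduce both path-level losses to the one-step error.

\begin{lemma}\label{lem:mix}
Under Assumption \ref{ass}, for every kernel $\widehat P$ and $0<u\le1/2$,
\[
\TV(P_{0:M'},\widehat P_{0:M'})\le e(\widehat P),\qquad
\KL\big(P_{0:M'}\|\widehat P^{[u]}_{0:M'}\big)\le C\big(e(\widehat P)+u\big)\log(1/u).
\]
\end{lemma}

Together with Proposition \ref{prop:comp}, this extends any guarantee past the training horizon.

\begin{theorem}\label{thm:extension}
Suppose Assumption \ref{ass} holds. Let $\widehat P$ be a random kernel with $\EE\,\KL(P_{0:M}\|\widehat P_{0:M})\le\varepsilon$, where $0<\varepsilon\le e^{-e}$, and put $u:=(\log(1/\varepsilon))^{-q/2}$. Then
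\[
\EE\,\TV(P_{0:M'},\widehat P_{0:M'})\le\frac{C}{(\log(1/\varepsilon))^{q/2}},\qquad
\EE\,\KL\big(P_{0:M'}\|\widehat P^{[u]}_{0:M'}\big)\le\frac{C\log\log(1/\varepsilon)}{(\log(1/\varepsilon))^{q/2}} .
\]
\end{theorem}

For the conditional diffusion model of \citet{zlg}, under the score condition, $\varepsilon$ can be taken to be the bound in their Theorem 3.9. That bound contains approximation, optimization and sampler terms. To obtain unconditional rates we use a simple estimator, which is accurate outside a set of training mass close to $1/N$.

\begin{lemma}\label{lem:est}
For every $\eta\in(0,1)$ there is a kernel estimator $\widehat P$ with the following property. For each model in $\mathcal C_q$ there is a deterministic Borel set $A$ such that $\bar\mu_M(A)\le CN^{\eta-1}$ and
\[
\EE\,\TV\big(P(x,\cdot),\widehat P(x,\cdot)\big)\le C(1+\|x\|)N^{-c}\qquad\text{for all }x\notin A .
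\]
\end{lemma}

\subsection{Minimax Rates for Generated Path Laws}\label{sec:rates}

The lower bounds come from the following observation. Among $N$ training paths, Brownian noise produces displacements of order at most $\sqrt{\log N}$. At distance $R$ from the origin, a Lipschitz drift can move the state by order $R\Delta$ in one step. If $R$ is a large multiple of $\sqrt{\log N}$, one more step can therefore take the state into a region that no training path has visited. The risk is governed by the probability of reaching distance $R$.

\begin{theorem}\label{thm:moments}
Fix $q\ge2$ and $\Delta$. Then $\RN(\mathcal C_q,T)\le CN^{-c}$, while for every fixed $T'\ge T+\Delta$,
\[
\RN(\mathcal C_q,T')\asymp\frac{\log\log N}{(\log N)^{q/2}},\qquad\VN(\mathcal C_q,T')\asymp\frac1{(\log N)^{q/2}} .
\]
The lower bounds still hold when all of the following are imposed:
\begin{enumerate}
\item $X_0=0$, $\sigma=I_d$, the pair $(\gamma,\nu)$ is known, and the training paths are observed continuously on $[0,T]$;
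\item $b$ is smooth and $\langle b(x)-b(y),x-y\rangle\le-\frac L4\|x-y\|^2$;
\item the score condition holds with $L_1\le C\log^2N$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:extension}, every kernel generator with polynomially small KL risk over $\mathcal C_q$ on $[0,T]$ is rate optimal on $[0,T']$ in total variation, and also in KL after mixing. The same construction shows that some form of ellipticity is needed for consistency.

\begin{proposition}\label{prop:degenerate}
Fix $\Delta$ and drop the lower bound on $\sigma\sigma^\top$ from Assumption \ref{ass}. Then, at $T'=T+\Delta$, the total variation risk is at least $c$ and the KL risk is at least $c\log\log N$. This holds even among models satisfying the score condition with $L_1\le C\log^3N$.
\end{proposition}

Large jumps are not the only obstacle to a polynomial rate. A burst of small jumps also reaches distance $\sqrt{\log N}$ with probability $N^{-o(1)}$.

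\begin{theorem}\label{thm:bounded}
Fix $a>0$, $\Delta$ and $T'\ge T+\Delta$, and let
\[
\kappa(t):=\frac{\sqrt{w(t)/2}}{a\,(e^{L(T'-T)}-1)} .
\]
Then, as $N\to\infty$,
\[
\kappa(T-\Delta)-o(1)\le\frac{-\log\RN(\mathcal B_a,T')}{\sqrt{\log N}\,\log\log N}\le\kappa(T)+o(1),
\]
and the same holds for $\VN(\mathcal B_a,T')$.
\end{theorem}

Since $w$ is concave, $\kappa(T-\Delta)/\kappa(T)\ge\sqrt{1-1/M}$. The two constants therefore agree in the limit of a fine grid. They depend neither on the dimension nor on the jump intensity. Polynomial rates return when the drift is bounded, and when $a=0$.

\begin{theorem}\label{thm:nojumps}
Fix $T'>T$.
\begin{enumerate}
\item For fixed $\Delta$, $\RN(\mathcal C,T')\le CN^{-c}$ if $\mathcal C=\mathcal B_0$, or if $\mathcal C$ is the subclass of $\mathcal C_2$ with $\sup_x\|b(x)\|\le\Lambda$.
\item Along any sequence of grids containing $T$ and $T'$ with $\Delta\le1/N$,
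\[
\RN(\mathcal B_0,T')=N^{-\min\{2/(d+2),\,\omega\}+o(1)},\qquad\omega:=\frac{v(T)}{v(T')}=\frac{e^{2LT}-1}{e^{2LT'}-1}.
\]
\end{enumerate}
\end{theorem}

In the second part, the usual exponent $2/(d+2)$ for a Lipschitz drift is retained exactly when
\[
T'\le T^\star:=\frac1{2L}\log\Big(1+\big(1+\tfrac d2\big)(e^{2LT}-1)\Big).
\]

\section{Numerical Illustration}\label{sec:num}

We evaluate the formulas above at $L=T=1$, which are the drift constant and the horizon of the synthetic experiment of \citet{zlg}. No simulation is involved. The exponent in Theorem \ref{thm:nojumps} takes the following values.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & $T^\star$ & $T'=1.1$ & $T'=1.25$ & $T'=1.5$ & $T'=2$\\
\midrule
$d=1$ & 1.18 & 0.667 & 0.571 & 0.335 & 0.119\\
$d=2$ & 1.31 & 0.500 & 0.500 & 0.335 & 0.119\\
\bottomrule
\end{tabular}
\end{center}
Without jumps, a scalar generator can thus run about $18\%$ longer than its training paths with no loss in the exponent. With bounded jumps and their step $\Delta=0.01$, the two constants in Theorem \ref{thm:bounded} differ by less than $0.2\%$.

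\section{Conclusion}\label{sec:concl}

For Lipschitz jump-diffusions, polynomial path-level guarantees end exactly at the training horizon. Under second moments and uniform ellipticity, the best possible KL rate beyond it is $\log\log N/\log N$. The cause is the interaction of jumps with an unbounded drift, and mean reversion does not remove it.

\textbf{Limitation.} These are worst-case results for independent paths. If $\mu_0$ is invariant, all marginals coincide and the KL error of a kernel generator is simply proportional to $T'$. The constants in Theorem \ref{thm:moments} depend on $\Delta$, and we do not close the gap between $\kappa(T-\Delta)$ and $\kappa(T)$ on a fixed grid. The explicit constants and exponents are proved only for $\sigma=I_d$, and the exponent in Theorem \ref{thm:nojumps} only for $\Delta\le1/N$.

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

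\section{Detailed Proofs}

Let $Y^x$ solve $\d Y_s=b(Y_s)\d s+\sigma(Y_s)\d W_s$ with $Y_0=x$, and let $Q_sf(x):=\EE f(Y^x_s)$. We use \citet[Theorem 1.1]{wang11} in the following form. Suppose that, for all $x,y$,
\[
\|\sigma(x)-\sigma(y)\|^2+2\langle b(x)-b(y),x-y\rangle\le K_0\|x-y\|^2,
\]
that $\sigma^\top\sigma\succeq\lambda_0^2I_d$, and that $\sigma(x)-\sigma(y)$ has operator norm at most $\delta_0$. Fix $p_0>(1+\delta_0/\lambda_0)^2$. Then there is $C_0=C_0(p_0,\lambda_0,\delta_0)$ such that, for $s>0$ and bounded measurable $f$,
\begin{align}
Q_s\log f(y)&\le\log Q_sf(x)+\frac{C_0K_0\|x-y\|^2}{1-e^{-K_0s}}&&(f\ge1),\label{eq:logH}\\
(Q_sf(y))^{p_0}&\le Q_sf^{p_0}(x)\exp\Big(\frac{C_0K_0\|x-y\|^2}{1-e^{-K_0s}}\Big)&&(f\ge0).\label{eq:powH}
\end{align}
Assumption \ref{ass} gives these hypotheses with $K_0=L^2+2L$, $\lambda_0=\Lambda^{-1/2}$ and $\delta_0=2\Lambda^{1/2}$.

\subsection{Proof of Section \ref{sec:ass}}

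\begin{proof}[Proof of Lemma \ref{lem:reg}]
The Burkholder inequality, Kunita's inequality \citep[Theorem 4.4.23]{app} and Gronwall's lemma give the bound on $\EE\sup_{t\le T'}\|X_t\|^q$. For $X_0=x$ they also give
\begin{equation}\label{eq:mom}
\EE\sup_{t\le\Delta}\|X_t\|^2\le C(1+\|x\|^2),\qquad\EE\|X_t-X_s\|^2\le C(1+\|x\|^2)|t-s|\quad(s,t\le\Delta).
\end{equation}
This yields the first-moment bound.

By \eqref{eq:logH}, the variational formula for KL and Pinsker's inequality, the laws of $Y_s^x$ and $Y_s^{x'}$ are within $C\|x-x'\|/\sqrt s$ in total variation. Let $S$ be the minimum of $\Delta$ and the first Poisson time. Conditioning on $S$ and using data processing,
\[
\TV(P(x,\cdot),P(x',\cdot))\le C\|x-x'\|\,\EE S^{-1/2}\le C\|x-x'\| .
\]

For regularity in $y$ we use the one-step approximation of \citet{fp} and \citet{dr}. For $0<\epsilon\le\Delta$ let $X^\epsilon:=X_{\Delta-\epsilon}+\sigma(X_{\Delta-\epsilon})(W_\Delta-W_{\Delta-\epsilon})$. By \eqref{eq:mom}, the drift term, the jump term and the stochastic integral in $X_\Delta-X^\epsilon$ each have expected norm at most $C(1+\|x\|)\epsilon$. The law of $X^\epsilon$ is a mixture of Gaussians with covariance at least $\epsilon I_d/\Lambda$. Translating it by $y$ therefore changes its density by at most $C\|y\|/\sqrt\epsilon$ in $L^1$. Translating $\varphi_r$ by $y$ changes it by at most $\|y\|/r$. With $\epsilon=\Delta r^{4/3}$, the function $D_r:=P(x,\cdot)*(\varphi_{r/2}-\varphi_r)$ thus satisfies
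\[
\|D_r\|_{L^1}\le C(1+\|x\|)\frac\epsilon r+C\frac r{\sqrt\epsilon}\le C(1+\|x\|)r^{1/3}.
\]
Summing over $r,r/2,r/4,\dots$ shows that $\bar p_x$ exists and proves the bound on $\bar p_x*\varphi_r-\bar p_x$. Moreover $\|D_r\|_\infty\le Cr^{-d}$, so $\int|D_r|^{1+\alpha}\le C(1+\|x\|)r^{1/6}$. Minkowski's inequality applied to $\bar p_x=\bar p_x*\varphi_1+\sum_{j\ge0}D_{2^{-j}}$ gives the bound on $\int\bar p_x^{1+\alpha}$.
\end{proof}

\subsection{Proofs of Section \ref{sec:comp}}

The next lemma restates Wang's inequality in our normalization.

\begin{lemma}\label{lem:harnack}
Under Assumption \ref{ass} there is a constant $H$ such that, for $p\ge p_0$, $0<s\le T'$ and bounded $f\ge0$,
\[
Q_sf(y)\le(Q_sf^p(x))^{1/p}\exp\Big(\frac{H\|x-y\|^2}{2(p-1)w(s)}\Big).
\]
If $\sigma=I_d$, this holds with $H=1$ for every $p>1$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $(Q_sf)^p\le(Q_sf^{p/p_0})^{p_0}$. Apply \eqref{eq:powH} to $f^{p/p_0}$ and use $w(s)\le s$.

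For $\sigma=I_d$ we recall the change-of-measure argument \citep[cf.][]{atw,ac}. Put $\chi(r):=\sinh(L(s-r))/\sinh(Ls)$ and $\widetilde Y_r:=Y^y_r+\chi(r)(x-y)$. Then $\widetilde Y_0=x$, $\widetilde Y_s=Y^y_s$, and $\d\widetilde Y_r=(b(\widetilde Y_r)+u_r)\d r+\d W_r$ with
\[
\|u_r\|\le(L\chi(r)-\chi'(r))\|x-y\|=e^{-Lr}\|x-y\|/w(s).
\]
Hence $\int_0^s\|u_r\|^2\d r\le\|x-y\|^2/w(s)$. Under the density $D:=\exp(-\int_0^su\cdot\d W-\frac12\int_0^s\|u\|^2\d r)$, the process $\widetilde Y$ has the law of $Y^x$. H\"older's inequality gives
\[
Q_sf(y)\le(Q_sf^p(x))^{1/p}\big(\EE D^{-1/(p-1)}\big)^{(p-1)/p},
\]
and $\EE D^{-1/(p-1)}\le\exp\big(p\|x-y\|^2/(2(p-1)^2w(s))\big)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comp}]
Define the time change $\phi:[0,t]\to[0,t']$ by
\[
e^{L\phi(r)}=e^{Lr}(1+\beta w(r)),\qquad\beta:=\frac{e^{L(t'-t)}-1}{w(t)} .
\]
It is a bijection, and $1\le\phi'\le\Theta$ for a constant $\Theta=\Theta(L,T,T')$ because $t\ge T/2$.

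\emph{One interval without jumps.} By Gronwall's lemma and the exponential martingale inequality, for $s\le T'$,
\[
\|Y^x_s-x\|\le\|b(x)\|\frac{e^{Ls}-1}L+\sqrt s\,\xi,\qquad\text{where }\EE e^{c\xi^2}\le2 .
\]
Let $0<s\le s'\le\min\{\Theta s,T'\}$ and $D(x):=\|b(x)\|(e^{L(s'-s)}-1)/L$. Then
\[
\|Y^x_{s'-s}-x\|^2\le(1+\eta/2)D(x)^2+(1+2/\eta)(s'-s)\xi^2,
\]
and $(s'-s)/w(s)\le\Theta e^{2LT'}$. Apply Lemma \ref{lem:harnack} inside $Q_{s'}f(x)=\EE\,Q_sf(Y^x_{s'-s})$. If $p$ is a sufficiently large constant, we obtain
\begin{equation}\label{eq:piece}
Q_{s'}f(x)\le2\exp\Big(\frac{(1+\eta)HD(x)^2}{2p\,w(s)}\Big)(Q_sf^p(x))^{1/p}.
\end{equation}

\emph{Fixed Poisson times.} Let $\mathsf Jf(x):=\lambda^{-1}\int f(x+\gamma(x,z))\nu(\d z)$. If $\lambda=0$, only $k=0$ occurs below. Fix $0=r_0<r_1<\dots<r_k<r_{k+1}=t$, and put $s_i:=r_{i+1}-r_i$ and $s_i':=\phi(r_{i+1})-\phi(r_i)$. Given that the Poisson times in $[0,t]$ are $r_1,\dots,r_k$, the probability of $\{X_t\in A\}$ is
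\[
F(r):=\mu_0Q_{s_0}\mathsf JQ_{s_1}\cdots\mathsf JQ_{s_k}\one_A .
\]
Let $G_i:=\{x:\|b(x)\|\le LRe^{L\phi(r_i)}\}$. Given that the Poisson times in $[0,t']$ are $\phi(r_1),\dots,\phi(r_k)$, the probability of $\{X_{t'}\in A,\ Z\le R\}$ is at most
\[
\widetilde F(r):=\mu_0\one_{G_0}Q_{s_0'}\mathsf J\one_{G_1}Q_{s_1'}\cdots\mathsf J\one_{G_k}Q_{s_k'}\one_A .
\]
Write $w_i:=w(r_{i+1})-w(r_i)=e^{-2Lr_i}w(s_i)$. For $x\in G_i$ and $(s,s')=(s_i,s_i')$, the definition of $\phi$ gives
\[
D(x)\le Re^{Lr_i}(1+\beta w(r_i))\Big(\frac{1+\beta w(r_{i+1})}{1+\beta w(r_i)}-1\Big)=R\beta e^{Lr_i}w_i,
\qquad\text{so}\qquad\frac{D(x)^2}{w(s_i)}\le R^2\beta^2w_i .
\]
These bounds sum to $R^2\beta^2w(t)$, whatever the number and positions of the Poisson times. Apply \eqref{eq:piece} and $\mathsf J(f^{1/p})\le(\mathsf Jf)^{1/p}$ alternately, from right to left. This yields
\[
\widetilde F(r)\le2^{k+1}\big(\Gamma F(r)\big)^{1/p},\qquad\Gamma:=\exp\big((1+\eta)HR^2\beta^2w(t)/2\big).
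\]

\emph{Averaging.} The Poisson times in $[0,t']$ have density $e^{-\lambda t'}\lambda^k\le e^{-\lambda t}\lambda^k$ on the ordered simplex of dimension $k$. The map $(r_i)\mapsto(\phi(r_i))$ has Jacobian at most $\Theta^k$. Let $r$ now be the random vector of Poisson times in $[0,t]$, and let $K$ be its length. By H\"older's inequality and $\lambda\le\Lambda$,
\[
\PP(X_{t'}\in A,\ Z\le R)\le2\Gamma^{1/p}\,\EE\big[(2\Theta)^KF(r)^{1/p}\big]\le C\big(\Gamma\mu_t(A)\big)^{1/p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
Let $s:=t'-t$. Since $\mu_{t'}(A)=\EE\,Q_t\one_A(Y^0_s)$, Lemma \ref{lem:harnack} gives
\[
\mu_{t'}(A)\le\mu_t(A)^{1/p}\,\EE\exp\Big(\frac{\|Y^0_s\|^2}{2(p-1)w(t)}\Big).
\]
By It\^o's formula, $\varrho_r:=(1+\|Y^0_r\|^2)^{1/2}$ satisfies $\d\varrho_r\le(L\varrho_r+\Lambda+d/2)\d r+\d\mathsf m_r$, where $\mathsf m$ is a continuous martingale with $\d\langle\mathsf m\rangle_r\le\d r$. Hence $\varrho_s\le C+\int_0^se^{L(s-r)}\d\mathsf m_r$, and $\PP(\|Y^0_s\|>C+y)\le e^{-y^2/(2v(s))}$. The identity $v(T')/v(t_*)=1+v(T'-t_*)/w(t_*)$ shows that
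\[
(p-1)w(t)\ge(p-1)w(t_*)>v(T'-t_*)\ge v(s).
\]
The expectation is therefore bounded uniformly in $t$, $t'$ and the model.
\end{proof}

\subsection{Proofs of Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
The first inequality follows by coupling the two chains optimally at each step until they first differ.

For the second, fix $x$ and write $f:=\bar p_x$. Let $\hat f\ge ug$ be the density of the absolutely continuous part of $\widehat P^{[u]}(x,\cdot)$. Then $\int(f-\hat f)_+\le\TV(P(x,\cdot),\widehat P(x,\cdot))+u$. Where $f\le2\hat f$, we have $f\log(f/\hat f)\le2(f-\hat f)_+$. Where $f>2\hat f$, we have $f\le2(f-\hat f)_+$ and
\[
\log\frac f{\hat f}\le\Big(1+\frac2\alpha\Big)\log\frac1u+\log\frac{u^{2/\alpha}f}g\le\Big(1+\frac2\alpha\Big)\log\frac1u+\frac{2u}\alpha\Big(\frac fg\Big)^{\alpha/2}.
\]
Since $\alpha(d+1)\le1$, Lemma \ref{lem:reg} gives
\[
\int f(f/g)^{\alpha/2}\le\Big(\int f^{1+\alpha}\Big)^{1/2}\Big(\int fg^{-\alpha}\Big)^{1/2}\le C(1+\|x\|).
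\]
Therefore
\[
\KL\big(P(x,\cdot)\|\widehat P^{[u]}(x,\cdot)\big)\le C\big[\TV(P(x,\cdot),\widehat P(x,\cdot))+u\big]\log(1/u)+Cu(1+\|x\|).
\]
Integrate against $\mu_{t_m}$ and sum over $m<M'$, using the chain rule for KL.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:extension}]
Let $f(x):=\EE\,\TV(P(x,\cdot),\widehat P(x,\cdot))$. The chain rule and the inequalities of Pinsker and Jensen give $\int f\,\d\mu_{t_m}\le\sqrt\varepsilon$ for $m<M$. Thus $A:=\{f>\varepsilon^{1/4}\}$ has $\mu_{T-\Delta}(A)\le\varepsilon^{1/4}$.

Apply Proposition \ref{prop:comp} with $\eta=1$, $t=T-\Delta$ and $R=c\sqrt{\log(1/\varepsilon)}$. Choose $c$ so that the exponential factor is at most $\varepsilon^{-1/8}$. By Lemma \ref{lem:reg}, $\PP(Z>R)\le CR^{-q}$. For $M\le m<M'$ we get
\[
\int f\,\d\mu_{t_m}\le\varepsilon^{1/4}+CR^{-q}+C\varepsilon^{1/(8p)}\le Cu .
\]
Hence $\EE\,e(\widehat P)\le Cu$, and Lemma \ref{lem:mix} gives both claims.
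\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:est}]
Choose one transition uniformly at random from each training path. This gives i.i.d. pairs $(U_n,V_n)$ with law $\bar\mu_M(\d x)P(x,\d y)$. Partition $\RD$ into cubes of side $r:=N^{-\eta/(4d+2)}$, and let $n_I$ be the number of $U_n$ in the cube $I$. For $x\in I$, let $\widehat P(x,\cdot)$ have density $n_I^{-1}\sum_{U_n\in I}\varphi_r(\cdot-V_n)$, or density $g$ if $n_I=0$.

Let $A$ be the union of the cubes $I$ that meet the ball $B(0,1/r)$ and satisfy $N\bar\mu_M(I)<r^{-2d-2}$. At most $Cr^{-2d}$ cubes meet this ball, so $\bar\mu_M(A)\le CN^{\eta-1}$. We show that the error at $x\notin A$ is at most $C(1+\|x\|)r^{1/3}$. This is trivial if $\|x\|>1/r$.

Otherwise the cube $I$ containing $x$ satisfies $\EE(1+n_I)^{-1}\le1/(N\bar\mu_M(I))\le r^{2d+2}$. Given $n_I\ge1$, the corresponding $V_n$ are i.i.d. with a density $\bar p_I$ that is a mixture of the $\bar p_{x'}$, $x'\in I$. Lemma \ref{lem:reg} bounds the bias:
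\[
\|\bar p_I*\varphi_r-\bar p_x\|_{L^1}\le C(1+\|x\|)r^{1/3}.
\]
The variance of the estimated density at $y$ is at most $Cr^{-d}(\bar p_I*\varphi_r)(y)/n_I$. By Cauchy--Schwarz, its expected $L^1$ fluctuation on $B(0,1/r)$ is at most $Cr^{-d}n_I^{-1/2}$. By Markov's inequality, the fluctuation outside this ball is at most $C(1+\|x\|)r$. Finally, $\EE[n_I^{-1/2};n_I\ge1]\le\sqrt2\,r^{d+1}$ and $\PP(n_I=0)\le r^{2d+2}$.
\end{proof}

\subsection{Proofs of Section \ref{sec:rates}}

Lemma \ref{lem:est} and Lemma \ref{lem:mix} with $u=1/N$ show that, for every $\mathcal C\subset\mathcal C_q$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:master}
\RN(\mathcal C,T')+\VN(\mathcal C,T')\le C\log N\Big(N^{-c}+\sup_{\mathcal C}\sum_{m=M}^{M'-1}\mu_{t_m}(A)\Big),
\end{equation}
where the set $A$ depends on the model and satisfies $\mu_{T-\Delta}(A)\le CN^{\eta-1}$.

For the lower bounds we use the following version of the Le Cam and Fano arguments.

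\begin{lemma}\label{lem:hidden}
Let $J\ge2$. Consider models $0,1,\dots,J$ with $X_0=0$, $\sigma=I_d$, a common pair $(\gamma,\nu)$, and Lipschitz drifts that agree outside an open set $U$. Write $\PP_j$ for probabilities under model $j$, and suppose that
\[
\PP_0(X_t\in U\text{ for some }t\le T)\le1/(2N).
\]
The minimax risks over models $1,\dots,J$ then satisfy the following bounds, even with continuous observation on $[0,T]$. All events are determined by $(X_{t_m})_{m\le M'}$, and $c$ is universal.
\begin{enumerate}
\item If $J=2$ and $\PP_1(A)\ge2\PP_2(A)$, then $\RN\ge c\,\PP_1(A)$ and $\VN\ge c\,\PP_1(A)$.
\item Let $A$ be the disjoint union of $A_1,\dots,A_J$. If $\PP_j(A)\ge\pi_0$ and $\PP_j(A_j)\ge\frac23\PP_j(A)$ for all $j\ge1$, then $\RN\ge c\,\pi_0\log J$ and $\VN\ge c\,\pi_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drive all models by the same noise. With probability at least $1/2$, none of the $N$ paths of model $0$ enters $U$ by time $T$. On this event all models produce the same data, hence the same estimate. Let $\mathsf P_j$ be the discrete path law of model $j$. It follows that
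\[
\RN\ge\frac12\inf_{\mathsf Q}\frac1J\sum_{j=1}^J\KL(\mathsf P_j\|\mathsf Q),\qquad\VN\ge\frac14\TV(\mathsf P_1,\mathsf P_2).
\]
For the first part, use $\TV(\mathsf P_1,\mathsf P_2)\ge\mathsf P_1(A)/2$ and $\KL(\mathsf P_j\|\mathsf Q)\ge(\sqrt{\mathsf P_j(A)}-\sqrt{\mathsf Q(A)})^2$.

For the second part,
\[
2\,\TV(\mathsf P_1,\mathsf P_2)\ge\mathsf P_1(A_1)-\mathsf P_1(A_2)+\mathsf P_2(A_2)-\mathsf P_2(A_1)\ge2\pi_0/3 .
\]
Let $f_j:=\one_{A^c}+\frac12\one_A+\frac J2\one_{A_j}$, so that $J^{-1}\sum_jf_j=1$. The variational formula gives $\KL(\mathsf P_j\|\mathsf Q)\ge\int\log f_j\,\d\mathsf P_j-\log\int f_j\,\d\mathsf Q$. By concavity, the average of $\log\int f_j\,\d\mathsf Q$ over $j$ is at most $0$. Finally,
\[
\int\log f_j\,\d\mathsf P_j=\mathsf P_j(A_j)\log(J+1)-\mathsf P_j(A)\log2\ge\pi_0\big(\tfrac23\log(J+1)-\log2\big)\ge c\,\pi_0\log J .\qedhere
\]
\end{proof}

\subsubsection{Proofs of Theorem \ref{thm:moments} and Proposition \ref{prop:degenerate}}

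\begin{proof}[Proof of Theorem \ref{thm:moments}]
For $T'=T$ the sum in \eqref{eq:master} is empty, so a kernel generator attains KL risk $CN^{-c}$. Applying Theorem \ref{thm:extension} to this generator proves the upper bounds for $T'>T$. For the lower bounds it suffices to take $T'=T+\Delta$.

\emph{The models.} Let $\ell:=L/2$, $R:=C_1\sqrt{\log N}$ and $J:=\lfloor\sqrt R\rfloor$, where $C_1$ is a large constant. Put $u_-:=e^{-\ell(T+\Delta/2)}$ and $u_+:=e^{-\ell(T+\Delta/4)}$. Fix a nonzero smooth $\psi\ge0$ with compact support in $(u_-,u_+)$ and $|\psi'|\le\ell/2$. In particular $\psi(u)\le\ell u/2$ for $u\ge0$. For $j=0,\dots,J$, model $j$ has $X_0=0$, $\sigma=I_d$ and
\[
b_j(x):=-\ell x+\frac jJR\,\psi(x^1/R)\,e_1,\qquad\gamma(x,z):=z-x,\qquad\nu:=\lambda\,\mathcal N\Big(Re_1,\frac{I_d}{2\ell}\Big),
\]
where $\lambda:=c_1R^{-q}$. A jump thus resets the state to a point near $Re_1$. For small $c_1$, these models lie in $\mathcal C_q$ and satisfy condition 2 of the theorem. Their drifts agree outside $U:=\{Ru_-<x^1<Ru_+\}$.

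\emph{The training paths avoid $U$.} Let $\zeta_i$ be the marks of the jumps in $[0,T]$, minus $Re_1$. Define $z_t:=0$ before the first jump, and $z_t:=Re^{-\ell(t-\tau)}$ if $\tau$ is the last jump time in $[0,t]$. Solving the linear equation of model $0$ and integrating by parts gives
\begin{equation}\label{eq:tube}
|X^1_t-z_t|\le\max_i\|\zeta_i\|+2W^*,\qquad t\le T .
\end{equation}
We have $z_t\in\{0\}\cup[Re^{-\ell T},R]$, and this set is at distance at least $cR$ from $(Ru_-,Ru_+)$. So model $0$ enters $U$ by time $T$ with probability at most $Ce^{-cR^2}$. This is at most $1/(2N)$ if $C_1$ is large.

\emph{The next step crosses $U$.} Let $I:=[u_+,e^{-\ell(T-\Delta/4)}]$ and $A:=\{X_T^1/R\in I\}$. Suppose that there is exactly one jump in $[0,T]$, that it occurs before time $\Delta/8$, and that $\|\zeta_1\|+2W^*\le1$. By \eqref{eq:tube}, the path of model $0$ then avoids $U$ up to time $T$ and belongs to $A$. All models share this path up to time $T$, so $\PP_j(A)\ge c\lambda$ for every $j$.

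For $\theta\in[0,1]$, the flow $\dot u=-\ell u+\theta\psi(u)$ crosses $[u_-,u_+]$ in time $\Delta/4+\vartheta(\theta)$, where
\[
\vartheta(\theta):=\int_{u_-}^{u_+}\Big(\frac1{\ell u-\theta\psi(u)}-\frac1{\ell u}\Big)\d u\in[0,\Delta/4],\qquad\vartheta'(\theta)\ge c .
\]
Started from $u\in I$, it reaches $u_+$ within time $\Delta/2$ and finishes the crossing by time $\Delta$. At time $\Delta$ it is therefore at $ue^{-\ell(\Delta-\vartheta(\theta))}$. Define
\[
A_j:=A\cap\Big\{\big|X^1_{T+\Delta}-X^1_Te^{-\ell(\Delta-\vartheta(j/J))}\big|\le R^{1/4}\Big\},\qquad j=1,\dots,J .
\]
The centres of these intervals are at least $cR/J\ge c\sqrt R$ apart, so the $A_j$ are disjoint. If there is no jump in $(T,T+\Delta]$, Gronwall's lemma keeps $X^1$ within $e^{L\Delta}\sup_{s\le\Delta}|W^1_{T+s}-W^1_T|$ of the flow of $b_j$. Hence $\PP_j(A_j\mid A)\ge e^{-\lambda\Delta}-o(1)\ge2/3$. Add the remainder $A\setminus\bigcup_jA_j$ to $A_1$. Lemma \ref{lem:hidden} now gives
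\begin{equation}\label{eq:lowerlambda}
\VN\ge c\lambda,\qquad\RN\ge c\lambda\log R ,
\end{equation}
which are the claimed orders.

\emph{The score condition.} Write $b_j(x)=-\ell x+\nabla V(x)$ with $V(x):=(j/J)R^2\int_0^{x^1/R}\psi$. Let $O$ solve $\d O_r=-\ell O_r\d r+\d W_r$. By the formulas of Girsanov and It\^o, the diffusion with drift $b_j$ and the same initial law has density $e^F$ with respect to $O$ on $[0,s]$, where
\[
F=V(O_s)-V(O_0)-\int_0^sG(O_r)\,\d r,\qquad G(x):=\tfrac12\|\nabla V\|^2+\tfrac12\operatorname{tr}\nabla^2V-\ell x\cdot\nabla V .
\]
The functions $V$ and $G$, and their first two derivatives, are bounded by $CR^2$. Whether $O_0=x$ or $O_0\sim\nu/\lambda$, Gaussian regression gives $O_r=\beta_rO_s+O_r'$, with deterministic $\beta_r\in[0,1]$ and $O'$ independent of $O_s$. The density of the diffusion at time $s$ is therefore the density of $O_s$ times $\EE e^{F_s(y)}$, for a random function $F_s$ whose $C^2$ norm is at most $CR^2$.

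Conditioning on the time $s$ since the last jump, we get $\bar p_x=e^\Phi+e^\Psi$ with
\begin{align*}
e^{\Phi(y)}&=e^{-\lambda\Delta}\varphi_\varsigma(y-e^{-\ell\Delta}x)\,\EE e^{F^x_\Delta(y)},\qquad\varsigma^2:=\frac{1-e^{-2\ell\Delta}}{2\ell},\\
e^{\Psi(y)}&=(\ell/\pi)^{d/2}e^{-\ell\|y\|^2}\int_0^\Delta\lambda e^{-\lambda s}\,\EE\exp\big(2\ell Re^{-\ell s}y^1-\ell R^2e^{-2\ell s}+F^\nu_s(y)\big)\d s .
\end{align*}
The superscripts indicate the initial law. This density is positive and $C^2$. The gradient of the logarithm of a mixture is a weighted mean of the component log-gradients. Its Hessian is the weighted mean of the component log-Hessians plus the covariance of the log-gradients. Using also $1/(2\varsigma^2)>\ell$ and $|\log\lambda|\le CR^2$, we find
\begin{gather*}
\|\nabla^2\Phi\|+\|\nabla^2\Psi\|\le CR^4,\qquad\|\nabla\Phi-\nabla\Psi\|\le C(\|x\|+\|y\|+R^2),\\
\Phi-\Psi\le-c\|y\|^2+C(\|x\|^2+R^2).
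\end{gather*}
The same formula for the two-component mixture gives
\[
\|\nabla^2\log\bar p_x(y)\|\le CR^4+\min\{1,e^{\Phi-\Psi}\}\|\nabla\Phi-\nabla\Psi\|^2\le C(R^4+\|x\|^2).
\]
Thus $L_1\le CR^4\le C\log^2N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:degenerate}]
Use the same models, now with $\lambda\le1/(4\Delta)$ a small constant. The proofs of \eqref{eq:lowerlambda} and of the Hessian bound are unchanged, and $\EE\|X_t\|^2\le CR^2$. Replace $X$ by $X/R$, which does not change the risks. The new models have drift $-\ell x+(j/J)\psi(x^1)e_1$, diffusion coefficient $I_d/R$, and resets to $\mathcal N(e_1,I_d/(2\ell R^2))$ at rate $\lambda$. They satisfy Assumption \ref{ass} apart from the lower bound on $\sigma\sigma^\top$. The rescaling multiplies Hessians by $R^2$, so $L_1\le CR^6$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:bounded}}

The following construction serves for both $a>0$ and $a=0$. Given $R\ge0$, set
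\[
y_N:=\sqrt{2w(T)\log(4N)},\qquad\rho:=e^{LT}(R+y_N).
\]
Models $1$ and $2$ have $X_0=0$, $\sigma=I_d$, jump intensity $\lambda:=1/(1+a^2)$, and
\[
\gamma(x,z):=\min\{a,(R-x^1)_+\}\,e_1,\qquad b_1(x):=Lx,\qquad b_2(x):=Lx-L(x^1-\rho)_+\,e_1 .
\]
Both lie in $\mathcal B_a$. Under model $1$ there is a scalar Brownian motion $B$, independent of the Poisson times $\tau_i$, such that
\begin{equation}\label{eq:S}
S_t:=e^{-Lt}X_t^1=B_{w(t)}+\sum_{\tau_i\le t}e^{-L\tau_i}\big(X^1_{\tau_i}-X^1_{\tau_i-}\big).
\end{equation}

\begin{lemma}\label{lem:expand}
Fix $a\ge0$ and $\eta\in(0,T')$. For $N$ above a threshold independent of $R$ and $\Delta$, and for every grid time $t\le T'-\eta$,
\[
\min\{\RN(\mathcal B_a,T'),\VN(\mathcal B_a,T')\}\ge c\,\PP_1\big(X^1_t\ge\rho e^{-L(T'-t-\eta)}\big),
\]
where $c$ is universal.
\end{lemma}

\begin{proof}
The drifts agree outside $U:=\{x^1>\rho\}$. Under model $1$, $S\le R$ at time $0$ and just after each nonzero jump. Entering $U$ by time $T$ therefore requires $B_{u'}-B_u>y_N$ for some $u\le u'\le w(T)$. By L\'evy's theorem on reflected Brownian motion, this has probability
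\[
\PP\Big(\sup_{u\le w(T)}|B_u|>y_N\Big)\le2e^{-y_N^2/(2w(T))}=\frac1{2N}.
\]
So Lemma \ref{lem:hidden} applies, with model $0$ equal to model $1$.

Let $s:=T'-t$, $A':=\{X_t^1\ge\rho e^{-L(s-\eta)}\}$ and $A:=A'\cap\{X^1_{T'}\ge e^{Ls}X_t^1\}$. The jumps are nonnegative, so \eqref{eq:S} gives $\PP_1(A)\ge\PP_1(A')/2$.

The jump map is nondecreasing in $x^1$, and $b_2^1\le b_1^1$. Pathwise comparison thus gives $\PP_2(A')\le\PP_1(A')$. On $A'$, let $z$ solve $\dot z=L\min\{z,\rho\}$ with $z_0=X^1_t$. Then $\rho\le z_{s-\eta}\le e^{L(s-\eta)}z_0$ and $z_s=z_{s-\eta}+L\rho\eta$, so
\[
e^{Ls}z_0-z_s\ge\rho\,(e^{L\eta}-1-L\eta)\longrightarrow\infty .
\]
Under model $2$, Gronwall's lemma gives $|X^1_{T'}-z_s|\le e^{Ls}(\sup_{r\le s}|W^1_{t+r}-W^1_t|+aK)$, where $K$ counts the Poisson times in $(t,T']$. This bound is independent of $X_t$ and bounded in probability. Hence $\PP_2(A)\le\PP_1(A')/4$ for large $N$, and the first part of Lemma \ref{lem:hidden} concludes.
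\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Write $\delta:=T'-T$ and fix $0<\eta<\min\{1/3,T,\delta/3\}$.

\emph{Upper bound on the risks.} Apply Proposition \ref{prop:comp} to the set $A$ in \eqref{eq:master}, with $H=1$, $t=T-\Delta$ and
\[
R:=\frac{\sqrt{2(1-3\eta)\,w(T-\Delta)\log N}}{e^{L\delta}-1}.
\]
For $M\le m<M'$ we have $t_m-t\le\delta$. Since $\eta-1+(1+\eta)(1-3\eta)\le-\eta$, it follows that $\mu_{t_m}(A)\le\PP(Z>R)+CN^{-\eta/p}$.

Let $K$ count the Poisson times in $[0,T']$. Gronwall's lemma gives $Z\le C+aK+W^*$. We have $\PP(K\ge k)\le(\Lambda T')^k/k!$, and $W^*$ has Gaussian tails. Therefore
\[
\PP(Z>R)\le\PP\big(aK>(1-\eta)R\big)+\PP(W^*>\eta R-C)\le\exp\Big(-(1-\eta-o(1))\frac Ra\log R\Big).
\]
Here $(R/a)\log R\sim\sqrt{1-3\eta}\;\kappa(T-\Delta)\sqrt{\log N}\log\log N$. The factor $\log N$ and the polynomial terms in \eqref{eq:master} are negligible at this scale. Letting $\eta\downarrow0$ proves the left inequality of the theorem.

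\emph{Lower bound on the risks.} Use Lemma \ref{lem:expand} with $t=T$ and $R:=y_N/(e^{L(\delta-3\eta)}-1)$. Let $k:=\lceil R/a\rceil$. Consider the event that there are $k$ Poisson times in $[0,\eta]$ and that $\sup_{u\le w(T)}|B_u|\le1$. On this event, either all $k$ jumps have size $a$, or $X^1\ge R$ just after one of them. In both cases the sum in \eqref{eq:S} is at least $e^{-L\eta}R-1$ at time $\eta$. For large $N$ we deduce
\[
S_T\ge e^{-L\eta}R-2\ge e^{-2L\eta}R=(R+y_N)e^{-L(\delta-\eta)},
\]
that is, $X_T^1\ge\rho e^{-L(\delta-\eta)}$. The event has probability at least $c(\lambda\eta)^k/k!=\exp(-(1+o(1))k\log k)$, and
\[
k\log k\sim\frac{\sqrt{w(T)/2}}{a(e^{L(\delta-3\eta)}-1)}\sqrt{\log N}\log\log N .
\]
Letting $\eta\downarrow0$ proves the right inequality.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:nojumps}}

\begin{proof}[Proof of the first part]
Use \eqref{eq:master} with $\eta=1/2$. For $\mathcal B_0$, apply Proposition \ref{prop:power} with $t=t_*=T-\Delta$. For bounded drift, apply Proposition \ref{prop:comp} with $t=T-\Delta$ and $R=\Lambda/L$, so that $\PP(Z>R)=0$. In both cases $\mu_{t_m}(A)\le CN^{-c}$.
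\end{proof}

\begin{proof}[Proof of the second part]
In this proof no constant depends on $\Delta$.

\emph{Lower bound $N^{-\omega-o(1)}$.} Use Lemma \ref{lem:expand} with $a=R=0$, a small $\eta>0$, and a grid time $t\in[T'-2\eta,T'-\eta]$. Under model $1$, $X_t^1\sim\mathcal N(0,v(t))$, and $\rho^2=2v(T)\log(4N)$. Thus
\[
\RN\ge c\,\PP_1(X^1_t\ge\rho)\ge N^{-v(T)/v(T'-2\eta)-o(1)} .
\]
Let $\eta\downarrow0$.

\emph{Lower bound $cN^{-2/(d+2)}$.} This is the usual hypercube argument; we check that the discrete path laws are separated. Let $h:=1/\lceil C_2N^{1/(d+2)}\rceil$, and split $[0,1]^d$ into $n=h^{-d}$ cubes with lower corners $x_i$. Fix a nonzero smooth $\psi$ with compact support in $(0,1)^d$ and $\|\nabla\psi\|\le L$. For $\theta\in\{0,1\}^n$ let
\[
b_\theta(x):=h\sum_i\theta_i\,\psi\big((x-x_i)/h\big)\,e_1 .
\]
There are at least $2^{n/8}$ vectors $\theta$ at mutual Hamming distance at least $n/8$ \citep[Lemma 2.9]{tsy}. For two of them put $f:=(b_\theta-b_{\theta'})/h$, which is bounded and satisfies $\int\|f\|^2\ge c$. The statistic
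\[
\Sigma:=\sum_{m<M}f(X_{t_m})\cdot(X_{t_{m+1}}-X_{t_m})
\]
has second moment at most $C$ under both models. By Girsanov's theorem and Pinsker's inequality, both processes are within $Ch$ of Brownian motion in total variation. Since $b_\theta$ is $L$-Lipschitz and bounded by $Ch$,
\[
\EE_\theta\Sigma=\Delta\sum_{m<M}\EE\big[(f\cdot b_\theta)(W_{t_m})\big]+O(\sqrt\Delta+h^2).
\]
The density of $W_t$ is bounded below on $[0,1]^d$ for $t\in[T/2,T]$, and $\sqrt\Delta\le N^{-1/2}=o(h)$. Hence $\EE_\theta\Sigma-\EE_{\theta'}\Sigma\ge ch$. By Cauchy--Schwarz, the two discrete path laws are at Hellinger distance at least $ch$.

The KL divergence between the laws of the two training samples is at most $CNh^2\le CC_2^{-d-2}n$. For large $C_2$, Fano's inequality bounds the minimax squared Hellinger risk below by $ch^2$. The KL risk is at least as large.

\emph{Upper bound: reduction.} Fix $p>1/\omega$, and choose $t_*<T$ with $p>v(T')/v(t_*)$. Raise the inequality of Proposition \ref{prop:power} to the power $p$ and average over the grid times $t\in[t_*,T)$. This gives $\mu_{t'}(A)^p\le C\bar\mu_M(A)$ for $t'\in[T,T']$, and hence
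\begin{equation}\label{eq:occ}
\bar\mu_{M'}(A)\le C\bar\mu_M(A)^{1/p}\qquad\text{for every Borel set }A .
\end{equation}
We use the kernel $\widehat P(x,\cdot):=\mathcal N(x+\Delta\hat b(x),\Delta I_d)$. By Girsanov's theorem and data processing,
\[
\KL\big(P(x,\cdot)\|\widehat P(x,\cdot)\big)\le\frac12\int_0^\Delta\EE\|b(Y^x_s)-\hat b(x)\|^2\d s\le\Delta\|\hat b(x)-b(x)\|^2+C\Delta^2(1+\|x\|^2).
\]
By the chain rule, the risk is at most $C\Delta+T'\int\EE\|\hat b-b\|^2\d\bar\mu_{M'}$.

\emph{Upper bound: the estimator.} Let $l:=\log N$, and let $\mathcal H$ be the set of powers of $2$ in $[1/N,1]$. For $\|x\|\le l$ and $h\in\mathcal H$, define
\[
\mathcal I_h:=\{(n,m):m<M,\ \|X^{(n)}_{t_m}-x\|\le h\},\qquad n_h:=\Delta|\mathcal I_h|,\qquad\bar n_h:=\EE n_h=NT\bar\mu_M(B(x,h)).
\]
Let $\hat h$ be the smallest $h\in\mathcal H$ with $h^2n_h\ge l^2$. Let $\hat b(x)$ be the projection of
\[
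n_{\hat h}^{-1}\sum_{(n,m)\in\mathcal I_{\hat h}}\big(X^{(n)}_{t_{m+1}}-X^{(n)}_{t_m}\big)
\]
onto the ball $B(0,\Lambda+L\|x\|)$, which contains $b(x)$. Put $\hat b(x):=0$ if $\hat h$ does not exist or if $\|x\|>l$. Let $h_*(x)$ be the smallest $h\in\mathcal H$ with $h^2\bar n_h\ge2l^2$, and $h_*(x):=2$ if there is none. We claim that
\begin{equation}\label{eq:pointwise}
\EE\|\hat b(x)-b(x)\|^2\le Cl^2\big(h_*(x)^2+1/N\big),\qquad\|x\|\le l .
\end{equation}
The squared error never exceeds $Cl^2$, so we may assume that $h_*(x)\le1$.

An increment started from $y$ has mean $\Delta b(y)+O(\Delta^{3/2}(1+\|y\|))$ and variance at most $C\Delta$. Let $\Xi_h$ be the sum over $\mathcal I_h$ of the increments minus their conditional means. Martingale orthogonality gives $\EE\|\Xi_h\|^2\le C\bar n_h$. Hence $\Upsilon:=\sum_{h\in\mathcal H}\|\Xi_h\|^2/\bar n_h$ has mean at most $Cl$.

Each $n_h$ is a sum of $N$ independent variables with values in $[0,T]$. By Chernoff's bound, with probability at least $1-C/N$ we have $n_h\ge\bar n_h/2$ for all $h\in\mathcal H$ with $\bar n_h\ge l^2$. On this event $\hat h\le h_*(x)$. Since $n_{\hat h}\ge l^2$, we also have $\bar n_{\hat h}\le2n_{\hat h}$. Therefore
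\[
\|\Xi_{\hat h}\|^2/n_{\hat h}^2\le2\Upsilon/n_{\hat h}\le2\Upsilon h_*(x)^2/l^2 .
\]
The conditional means contribute an error of at most $Lh_*(x)+Cl\sqrt\Delta$. This proves \eqref{eq:pointwise}.

\emph{Upper bound: integration.} For $h\in\mathcal H$ let $A_h:=\{x:\|x\|\le l,\ h_*(x)>h\}$. This set is covered by at most $C(l/h)^d$ balls of radius $h$ centred in $A_h$. Each of them has $\bar\mu_M$-mass below $2l^2/(NTh^2)$, so $\bar\mu_M(A_h)\le C(l/h)^{d+2}/N$. With $\zeta:=\min\{1/p,2/(d+2)\}$, inequality \eqref{eq:occ} gives
\[
\bar\mu_{M'}(A_h)\le C\bar\mu_M(A_h)^\zeta\le C(l/h)^2N^{-\zeta}.
\]
On $B(0,l)$ we have $h_*^2\le4N^{-2}+\sum_{h\in\mathcal H}4h^2\one_{A_h}$. The integral of $h_*^2$ over this ball against $\bar\mu_{M'}$ is therefore at most $Cl^3N^{-\zeta}$. Since $\|X_t\|\le C(1+W^*)$, the region $\|x\|>l$ contributes at most $Ce^{-cl^2}$ to the risk. Altogether, $\RN(\mathcal B_0,T')\le Cl^5N^{-\zeta}$. Letting $p\downarrow1/\omega$ completes the proof.
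\end{proof}

\end{document}
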